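# A trichotomy for desynchronisable closed loop systems with hidden messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed loop system is desynchronisable if putting bags between its plant and its supervisor preserves its behaviour up to branching bisimilarity. Beohar and Cuijpers proposed sufficient conditions for this property, and four methods for hiding one end of every message. We determine when such conditions can be replaced by an effective, exact characterisation if some messages are also hidden at both ends. We consider unbounded bags and finite components, possibly nondeterministic and with silent steps. Suppose that $i$ input labels and $o$ output labels of the plant are hidden at both ends. Under the methods M1, M2 and M3, desynchronisability is decidable if $io\le1$, is $\Pi^0_1$-complete if $io=2$, and is many-one equivalent to true first-order arithmetic if $io\ge3$. Under M4 it is still decidable for $io=2$. Under M1, six hidden labels give true arithmetic even for well posed systems whose components are deterministic and have no silent steps of their own.

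## 1 Introduction

A supervisor is usually designed as if it shook hands with its plant, and then implemented with messages that wait in buffers. One would like to tell from the design whether the implementation behaves in the same way. Beohar and Cuijpers [1] treated this as a refinement problem, using the following terminology.

- The *synchronous closed loop system* is the composition of the plant and the supervisor by handshakes.
- The *asynchronous closed loop system* has a bag in each direction between them.
- An *abstraction scheme* says which interactions with the bags are observed.
- The design is *desynchronisable* if the two systems are branching bisimilar.

They proposed three sufficient conditions: well-posedness, reordering and the diamond property. They noted that these are not necessary, and suggested both weakening them and studying other abstraction schemes. Their later paper [2] gives necessary and sufficient conditions in a setting with queues, for designs without unobservable actions.

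In this paper we allow the designer to declare some messages, such as acknowledgements, unobservable altogether. Hiding preserves branching bisimilarity, so every sufficient condition stays sufficient. We ask whether an effective necessary and sufficient condition can exist.

The answer depends only on the number of hidden labels in each direction. Let $i$ inputs and $o$ outputs of the plant be hidden. For unbounded bags and finite components, which may be nondeterministic and have silent steps, we obtain the following classification under the method M1 of [1].

| Hidden labels | Desynchronisability is |
|---|---|
| in at most one direction, or one in each ($io\le1$) | decidable |
| three, using both directions ($io=2$) | $\Pi^0_1$-complete |
| four or more, using both directions ($io\ge3$) | equivalent to true arithmetic |

Thus an exact, checkable condition exists in the setting of [1], where $i=o=0$, and it survives one hidden request with its acknowledgement. With a third hidden label, no recursively enumerable condition is exact. With a fourth, no condition expressible in first-order arithmetic is exact.

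The closest earlier results concern queues and Petri nets. Finkel and Lozes [3] proved that synchronisability is undecidable for three machines with FIFO queues. Like them, we place a computation in behaviour that the synchronous system cannot reach. Bags only provide the counters of a Petri net, for which reachability is decidable. Jančar, Esparza and Moller [9] showed that weak bisimilarity between a net and a finite system is nevertheless undecidable, and Jančar [8] showed that weak bisimilarity between two nets lies beyond the arithmetical hierarchy.

These results leave our problem open. Here one of the two systems is finite, and both arise from the same pair of components. Moreover, those components can cooperate silently only through three or four labels. As a by-product, we find that branching bisimilarity between a Petri net and a finite system has exactly the degree of true arithmetic.

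### 1.1 Architecture

In the asynchronous system each message gives rise to a send and a receipt. The construction methods of [1] observe exactly one of the two.

- **M1** observes the actions of the supervisor.
- **M2** observes the actions of the plant.
- **M3** observes the sends.
- **M4** observes the receipts.

We add a set $K$ of labels for which neither action is observed. The bags are unbounded throughout, which is the case $m=n=\infty$ of [1]. For given finite capacities, both systems are finite and can be compared directly.

### 1.2 Outline

Section 2 recalls branching bisimilarity and the results that we use. Section 3 defines the decision problem, and Section 4 proves the upper bounds. Section 5 turns formulas of a modal logic into closed loop systems. Section 6 expresses arithmetic in that logic and proves the main theorem. Section 7 concludes.

## 2 Background

Transition systems are labelled by a finite set of actions that includes the silent action $\tau$. We write $\Rightarrow$ for a possibly empty sequence of silent steps. The relation $\xrightarrow{(\alpha)}$ is $\xrightarrow{\alpha}$ if $\alpha\ne\tau$, and is the reflexive closure of $\xrightarrow{\tau}$ otherwise.

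**Definition 2.1** ([4]). A relation $\Phi$ is a *branching bisimulation* if it and its converse have the following property. Whenever $(q,q')\in\Phi$ and $q\xrightarrow{\alpha}q_1$,

- either $\alpha=\tau$ and $(q_1,q')\in\Phi$,
- or $q'\Rightarrow q_1'\xrightarrow{\alpha}q_2'$ with $(q,q_1'),(q_1,q_2')\in\Phi$.

We write $q\approx q'$ if some branching bisimulation relates $q$ and $q'$. This is an equivalence relation. ∎

For sets of states $X,Y$, put
$$\mathrm{Pre}_\alpha(X,Y)=\{q\mid q\Rightarrow q_1\xrightarrow{(\alpha)}q_2\text{ for some }q_1\in X,\ q_2\in Y\}.$$
Let $\sim_0$ relate all states. Let $q\sim_{k+1}q'$ if $q$ and $q'$ lie in the same sets $\mathrm{Pre}_\alpha(X,Y)$, where $X$ and $Y$ range over the classes of $\sim_k$. By induction, $\sim_k$ has finitely many classes, and ${\approx}\subseteq{\sim_{k+1}}\subseteq{\sim_k}$.

The next lemma is the standard method for comparing a system with a finite one [9, 10]. We include the proof for our approximants.

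**Lemma 2.2.** *Let $F$ be a finite transition system on which $\sim_k$ and $\sim_{k+1}$ agree. Let $f_0$ be a state of $F$, and $q_0$ a state of any system. Then $q_0\approx f_0$ iff $q_0\sim_{k+1}f_0$ and every state reachable from $q_0$ is $\sim_{k+1}$-equivalent to a state of $F$.*

*Proof.* Necessity follows from ${\approx}\subseteq{\sim_{k+1}}$. For sufficiency, consider the states of $F$ together with those reachable from $q_0$. Each is $\sim_{k+1}$-equivalent to a state of $F$, so $\sim_k$ and $\sim_{k+1}$ agree on them.

Let $q\sim_kq'$ and $q\xrightarrow{\alpha}q_1$. Then $q$, and hence $q'$, lies in $\mathrm{Pre}_\alpha([q],[q_1])$. So $q'\Rightarrow q_1'\xrightarrow{(\alpha)}q_2'$ with $q_1'\sim_kq$ and $q_2'\sim_kq_1$. If the last step is empty, then $\alpha=\tau$ and $q_1\sim_kq'$. Thus $\sim_k$ is a branching bisimulation on these states. ∎

A set is *Presburger* if it is first-order definable in $(\mathbb N,+)$. A VASS is a finite automaton whose transitions add fixed integer vectors to counters that must stay nonnegative. We use four published results.

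- **(F1)** The set of letter-count vectors of a context-free language is effectively Presburger [14].
- **(F2)** The reachability relation of a VASS with two counters is effectively Presburger [11].
- **(F3)** It is decidable whether a VASS can reach a given Presburger set from a given configuration. This is the usual extension of [13].
- **(F4)** Unsolvability of polynomial equations over $\mathbb N$ is $\Pi^0_1$-complete [12].

*True arithmetic* is the set of first-order sentences true in $(\mathbb N,0,1,+,\times)$. All reductions are many-one.

## 3 Closed loop systems with hidden messages

Let $\mathit{In}$ and $\mathit{Out}$ be disjoint finite sets of labels, called inputs and outputs.

- A *plant* $P$ is a finite transition system with an initial state. Its actions are $\tau$, $?x$ for $x\in\mathit{In}$, and $!x$ for $x\in\mathit{Out}$.
- A *supervisor* $S$ is defined in the same way with $?$ and $!$ exchanged.

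Labels in a given set $K\subseteq\mathit{In}\cup\mathit{Out}$ are *hidden*, and the others are *visible*. We put $i=|K\cap\mathit{In}|$ and $o=|K\cap\mathit{Out}|$.

**Definition 3.1.** The *synchronous system* has states $(p,s)$. Either component may take a $\tau$-step alone. An action $!x$ of one component and an action $?x$ of the other form a joint step, labelled $x$ if $x\notin K$ and $\tau$ otherwise.

The *asynchronous system* has configurations $(p,\beta,s)$. Here $\beta$ gives the number of copies of each label in the bags, and is initially zero. The components move separately. An action $!x$ increments $\beta(x)$, and $?x$ decrements it, provided it is positive. Such a step is labelled $x$ if $x\notin K$ and the construction method observes it. All other steps are labelled $\tau$.

The triple $(P,S,K)$ is *desynchronisable* if the initial states of the two systems are branching bisimilar. ∎

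**Definition 3.2.** The pair $(P,S)$ is *well posed* if, in every reachable synchronous state, each send enabled in one component has a matching receipt enabled in the other. ∎

For deterministic components without $\tau$-steps, this is the well-posedness of [1]. We write $\mathrm{Des}(i,o)$ for the problem of deciding desynchronisability with the numbers $i,o$ fixed. The number of visible labels is not restricted.

A visible label is either *send-observed* or *receipt-observed*. Silent steps can only decrease the counter of a send-observed label, and only increase that of a receipt-observed label. In both cases, just one component changes the counter silently.

## 4 Upper bounds for desynchronisability

The results of this section hold for all four methods. The first lemma uses eager scheduling, a familiar technique for communicating automata [6].

**Lemma 4.1.** *The relation $\Rightarrow$ of the asynchronous system is effectively Presburger if $io\le1$. The same holds if $io=2$ and there are no visible labels.*

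*Proof.* One component, say $L$, receives at most one hidden label. Call the other component $R$.

Consider a silent run. If the next step of $L$ is already enabled before some intervening steps of $R$, we can move it in front of them. This removes nothing that $R$ could receive, and it preserves the final configuration. So we may assume that $R$ moves only when $L$ has finished or is blocked. If $L$ is blocked, it waits for a label that $R$ will send silently. That label is the unique hidden label $y$ received by $L$, and $\beta(y)=0$.

The run therefore has three phases, each possibly empty:

1. $L$ moves alone;
2. both components move, and $\beta(y)\le1$ throughout;
3. $R$ moves alone.

If $L$ receives no hidden label, the second phase is not needed.

In the first and third phases, every counter changes in only one direction. A path of the component is then executable iff the final counter values are nonnegative. By (F1), these phases define Presburger relations.

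In the second phase we keep $\beta(y)$ in the finite control, which leaves $io$ hidden counters. If $io=2$ and there are no visible labels, (F2) applies.

If $io=1$, consider the words that list the initial value of the remaining hidden counter in unary, then a sequence of transitions respecting that counter, and then its final value. For fixed initial and final control states, a pushdown automaton recognises these words. The visible counters are monotone, so only their final values need checking. Hence (F1) applies.

Composing the three relations proves the lemma. ∎

For $M\in\mathbb N$, the *capped system* is the asynchronous system in which a send of a visible label has no effect on its counter when that counter equals $M$. For a configuration $c$, let $c^M$ be the capped configuration obtained by reducing all visible counters above $M$ to $M$.

**Lemma 4.2.** *If $k\le M$ and all send-observed counters of $c$ are at most $M-k$, then $c\sim_kc^M$.*

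*Proof.* For $j\le k$, let $\Psi_j$ relate an ordinary and a capped configuration when

- their component states and hidden counters agree;
- their send-observed counters agree and are at most $M-j$;
- their receipt-observed counters agree after taking the minimum with $j$.

A silent step on either side is matched by the same component transition, and this preserves $\Psi_j$. For $j\ge1$, a visible step is matched in the same way and leads from $\Psi_j$ into $\Psi_{j-1}$. Also $\Psi_j\subseteq\Psi_{j-1}$. Induction on $j$ gives $\Psi_j\subseteq{\sim_j}$, and $(c,c^M)\in\Psi_k$. ∎

**Proposition 4.3.**

1. *If $io\le1$, then $\mathrm{Des}(i,o)$ is decidable.*
2. *If $io=2$, then $\mathrm{Des}(i,o)$ is in $\Pi^0_1$. Under M4 it is decidable.*
3. *In all cases, $\mathrm{Des}(i,o)$ reduces to true arithmetic.*

*Proof.* Let $F$ be the synchronous system, and compute $k$ as in Lemma 2.2. We work in the disjoint union of $F$ with the system under consideration. If $\Rightarrow$ is effectively Presburger, then by induction so are the classes of every $\sim_j$.

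(1) By Lemma 4.1, the set of configurations that are $\sim_{k+1}$-equivalent to no state of $F$ is effectively Presburger. Lemma 2.2 and (F3) give a decision procedure.

(2) In a capped system, store each visible counter in the state of the one component that changes it silently. The silent steps then become those of a closed loop system without visible labels. By Lemma 4.1, the classes of $\sim_{k+1}$ in the capped system are effectively Presburger.

Given $c$, we choose $M$ large enough for Lemma 4.2 at depth $k+1$. We can then compute the states of $F$ that are $\sim_{k+1}$-equivalent to $c$. So the criterion of Lemma 2.2 asks for a decidable property to hold along every finite run, which is a $\Pi^0_1$ statement.

Under M4 no label is send-observed, so $M=k+1$ works for all $c$ at once. The map $c\mapsto c^M$ is Presburger, and we finish as in (1).

(3) The relation $\Rightarrow$ and the set of reachable configurations are recursively enumerable, hence effectively definable in arithmetic. By induction we obtain a finite list of formulas defining the classes of $\sim_{k+1}$, possibly together with some empty sets. The criterion of Lemma 2.2 is then an arithmetical sentence. ∎

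## 5 From formulas to closed loop systems

In this section the method is M1, and $K$ contains an output $h$. Let $D$ be a finite set of visible inputs, called *data labels*. The labels in $K\cup D$ are called *registers*, and a *valuation* $r$ assigns a natural number to each register.

**Definition 5.1.** A *protocol* $\pi$ is a pair $(\pi_P,\pi_S)$ of nondeterministic finite automata. The automaton $\pi_P$ reads actions of the plant on registers, and $\pi_S$ reads actions of the supervisor on $K$. We write $r\to_\pi r'$ if some interleaving of a word accepted by $\pi_P$ and a word accepted by $\pi_S$ changes $r$ into $r'$, with all registers staying nonnegative.

*Formulas* are given by
$$\varphi::=\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\pi\rangle\varphi .$$
The formula $\langle\pi\rangle\varphi$ holds at $r$ if $\varphi$ holds at some $r'$ with $r\to_\pi r'$. ∎

Given $\varphi$, we construct a closed loop system with hidden set $K$ that is desynchronisable iff $\varphi$ holds at every valuation that is zero on $K$.

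There are two difficulties. The supervisor has to find out whether the plant has finished a protocol, without using any further hidden label. Also, all intermediate configurations must fall into a known finite set of branching bisimilarity classes, because the synchronous system is finite.

We use the following fresh visible inputs: *marks* $m_0,m_1,m_2$, a *command* $\mathit{cmd}_\pi$ for each protocol $\pi$ in $\varphi$, a command $\mathit{probe}$, and *start labels* $u_1,u_2$.

### 5.1 The plant

The *working part* of the plant has three states $\mathit{idle}$, $\mathit{dead}$ and $\mathit{gen}$, and a copy of each automaton $\pi_P$. The states of these copies are called *busy*. Besides the transitions of the copies, the working part has the following transitions.

- From $\mathit{idle}$, the action $?\mathit{cmd}_\pi$ leads to the initial state of $\pi_P$.
- Each final state of $\pi_P$ has a $\tau$-step to $\mathit{idle}$.
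- Each busy state has a $\tau$-step to $\mathit{dead}$.
- From $\mathit{idle}$, the action $?\mathit{probe}$ leads to $\mathit{gen}$, which has a loop $!h$.

An *environment* $E=(p,\beta)$ consists of a working state and bag contents. It is *ready* if $p=\mathit{idle}$ and $\beta$ contains no command. In a ready environment the plant cannot move. We write $E+v$ for $E$ with one more copy of the label $v$.

**Definition 5.2.** Tests and literals are defined inductively. A *literal* is a test or a negated test, with double negations cancelled. A *test* has the form
$$\theta=[A,v](\ell_1,\dots,\ell_n),\qquad 0\le n\le2.$$
Here $A$ is a finite automaton over the supervisor's actions on $K$, the label $v$ is $m_0$ or a command, and the $\ell_j$ are literals.

An environment $E$ satisfies $\theta$ if some word accepted by $A$, interleaved with arbitrary steps of the plant, leads from $E$ to an environment $E'$ such that $E'+v$ satisfies all the $\ell_j$. ∎

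The working part never receives marks or start labels, so their numbers do not affect satisfaction. The definition also gives the following property.

$(*)$ If a step of the plant leads from $E$ to $E'$, and $E'$ satisfies a test, then $E$ satisfies that test.

We write automata as regular expressions, with $\varepsilon$ for the empty word.

**Lemma 5.3.** *From $\varphi$ one can compute a literal $\varphi^\circ$ that holds in a ready environment iff $\varphi$ holds at its valuation.*

*Proof.* Define
$$\mathit{rdy}=\neg[\varepsilon,\mathit{probe}]\Big([(?h)^*,m_0]\big(\neg[?h,m_0]()\big)\Big).$$
Consider an environment whose plant is not in $\mathit{gen}$ and whose bags contain no $\mathit{probe}$. We claim that it satisfies $\mathit{rdy}$ iff it is ready.

If it is ready, then after $\mathit{probe}$ is sent, the plant can only move to $\mathit{gen}$. It can therefore always supply another $h$, however many have been removed. So the innermost test never fails, and $\mathit{rdy}$ holds.

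If it is not ready, the plant can reach $\mathit{dead}$, if necessary by first receiving a pending command. The supervisor can then send $\mathit{probe}$ and remove all copies of $h$, after which no $h$ can be received. So $\mathit{rdy}$ fails. This proves the claim.

Now put
$$\top^\circ=[\varepsilon,m_0](),\qquad(\neg\varphi)^\circ=\neg\varphi^\circ,\qquad(\varphi_1\wedge\varphi_2)^\circ=[\varepsilon,m_0](\varphi_1^\circ,\varphi_2^\circ),$$
$$(\langle\pi\rangle\varphi)^\circ=[\varepsilon,\mathit{cmd}_\pi]\big([\pi_S,m_0](\mathit{rdy},\varphi^\circ)\big).$$
We argue by induction on $\varphi$. The first three cases hold because a ready plant cannot move.

In the last case, the claim applies to the environment reached after running $\pi_S$. That environment is ready exactly when the plant has received $\mathit{cmd}_\pi$, executed a word accepted by $\pi_P$, and returned to $\mathit{idle}$. The valuations reached in this way from $r$ are exactly the $r'$ with $r\to_\pi r'$. ∎

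### 5.2 The supervisor

Let $\theta_0=[\varepsilon,m_0](\neg\varphi^\circ)$. A ready environment satisfies $\theta_0$ iff $\varphi$ fails at its valuation.

Consider each test $\theta=[A,v](\ell_1,\dots,\ell_n)$ occurring in $\theta_0$, including $\theta_0$ itself. Let $\theta_j$ be the test underlying $\ell_j$, and let $J_\theta$ be the set of those $j$ for which $\ell_j$ is not negated. Below, $J$ and $J'$ range over subsets of $\{1,\dots,n\}$, and $q$ ranges over the states of $A$. We write $\mathit{start}(\theta)$ for $(\theta,q)$ with $q$ initial.

The supervisor has the following states and transitions.

| State | Silent transitions | Visible transitions |
|---|---|---|
| $U_\theta$ | $\tau$ to $V_\theta$ | $!v$ to every $W_{\theta,J}$ |
| $V_\theta$ | none | $!v$ to every $W_{\theta,J}$ with $J\ne J_\theta$ |
| $W_{\theta,J}$ | $\tau$ to $W_{\theta,J'}$ for $J'\subsetneq J$ | for $1\le j\le n$: $!m_j$ to $U_{\theta_j}$ if $j\in J$, and to $V_{\theta_j}$ otherwise |
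| $(\theta,q)$ | those of $A$, and $\tau$ to $V_\theta$ | $!v$ to every $W_{\theta,J}$ with $J\ne J_\theta$; if $q$ is final, also $!v$ to $(\theta,\{1,\dots,n\})$ |
| $(\theta,J)$ | $\tau$ to $(\theta,J')$ for $J'\subsetneq J$ | for $1\le j\le n$: $!m_j$ to $\mathit{start}(\theta_j)$ if $j\in J$, and to $V_{\theta_j}$ otherwise |

We call the states $U,V,W$ *free*, the states $(\theta,q)$ *search states*, and the states $(\theta,J)$ *fork states*. Reading $!x$ as $x$, the free states form a finite transition system $G$.

Intuitively, $U_\theta$ means that the test can still succeed, and $V_\theta$ that it cannot. The additional visible transitions offer every unsuccessful outcome unconditionally, so that only the availability of success is observed. Padding with additional choices is a standard device in bisimilarity lower bounds; compare [9].

**Lemma 5.4.** *In $G$ we have $U_\theta\not\approx V_\theta$.*

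*Proof.* We use induction on $\theta$. Suppose $j\in J\setminus J'$. Then $W_{\theta,J}$ has an $m_j$-step to $U_{\theta_j}$. From $W_{\theta,J'}$, silent steps followed by $m_j$ can only lead to $V_{\theta_j}$. By the induction hypothesis, the states $W_{\theta,J}$ are therefore pairwise inequivalent.

Hence $V_\theta$, which has no silent step, cannot match the $v$-step from $U_\theta$ to $W_{\theta,J_\theta}$. ∎

Define a map $f$ from asynchronous configurations to states of $G$ as follows.

- If the supervisor is in a free state, $f$ returns that state, whatever the plant and the bags are.
- $f(E,(\theta,q))$ is $U_\theta$ if $E$ satisfies $\theta$ with $A$ started in $q$, and is $V_\theta$ otherwise.
- $f(E,(\theta,J))=W_{\theta,J\cap T(E)}$, where $T(E)=\{j\mid E\text{ satisfies }\theta_j\}$.

**Lemma 5.5.** *The graph of $f$ is a branching bisimulation.*

*Proof.* We distinguish three cases for a configuration $c$.

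*Free states.* Steps of the plant are silent and preserve $f$. The steps of the supervisor are always enabled and are exactly those of $G$.

*Search states.* A silent step of $c$ either preserves $f$ or changes it from $U_\theta$ to $V_\theta$, which $G$ can match.

A visible step of $c$ leads to a configuration with some value $W_{\theta,J}$. If $J\ne J_\theta$, both $U_\theta$ and $V_\theta$ match it. If $J=J_\theta$, the step is the exit to the fork state, and all the $\ell_j$ hold after it. Then $f(c)=U_\theta$, which matches the step.

Conversely, $c$ directly matches the step from $U_\theta$ to $V_\theta$, and all steps to $W_{\theta,J}$ with $J\ne J_\theta$. To match the step from $U_\theta$ to $W_{\theta,J_\theta}$, it follows a silent run witnessing the test and then takes the exit. Every configuration on that run has value $U_\theta$.

*Fork states.* By $(*)$, a step of the plant can only shrink $T(E)$. A silent step of the supervisor shrinks $J$. So a silent step of $c$ preserves $f$ or is matched by a silent step of $G$.

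The $m_j$-successor of $c$ has value $U_{\theta_j}$ if $j\in J\cap T(E)$, and value $V_{\theta_j}$ otherwise. This agrees with $G$. Finally, a silent step of $G$ to $W_{\theta,J'}$, with $J'\subsetneq J\cap T(E)$, is matched by the step to $(\theta,J')$. ∎

### 5.3 The closed loop system

**Proposition 5.6.** *Let $K$ contain an output. From $\varphi$ one can compute a well posed pair $(P,S)$ such that, under M1, $(P,S,K)$ is desynchronisable iff $\varphi$ holds at every valuation that is zero on $K$. All visible labels of this pair are inputs.*

*Proof.* Add an initial state $p_0$ to the plant, with
$$p_0\xrightarrow{?u_1}\mathit{sink},\qquad p_0\xrightarrow{?u_2}p_1\xrightarrow{!h}\mathit{idle}.$$
The state $\mathit{sink}$ has a loop $?x$ for every visible input $x$. Add an initial state $s_0$ to the supervisor, with
$$s_0\xrightarrow{!u_1}s_1\xrightarrow{!u_2}s_2\xrightarrow{?h}\mathit{start}(\theta_0).$$
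The state $s_1$ has a loop $!x$ for each $x\in D$. The state $s_2$ also has copies of the outgoing transitions of $V_{\theta_0}$.

In the synchronous system, the first step takes the plant to $\mathit{sink}$. It never sends, and it accepts everything that the supervisor sends. So the pair is well posed, and $(\mathit{sink},s_2)\approx V_{\theta_0}$.

In the asynchronous system, $u_2$ may overtake $u_1$. Only then can the supervisor receive $h$ in $s_2$. This silent step leads to a configuration $c_r=(E_r,\mathit{start}(\theta_0))$, where $E_r$ is ready and its valuation $r$ is zero on $K$. Every such valuation occurs, because of the loops at $s_1$. By Lemmas 5.3 and 5.5, $c_r\approx V_{\theta_0}$ if $\varphi$ holds at $r$, and $c_r\approx U_{\theta_0}$ otherwise.

Suppose that $\varphi$ holds at all these valuations. Relate the two initial states. For $j=1,2$, relate every reachable configuration with supervisor state $s_j$ to $(\mathit{sink},s_j)$. Add all bisimilar pairs. In the new pairs, steps of the plant are silent and stay within the relation, and sends of the supervisor match directly, using Lemma 5.5 at $s_2$. The receipt of $h$ leads to $c_r\approx(\mathit{sink},s_2)$. So this relation is a branching bisimulation.

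Suppose instead that $\varphi$ fails at $r$. The configuration $c_r$ is reached with a visible trace $u_1wu_2$, where $w\in D^*$. The only synchronous state reached with this trace is $(\mathit{sink},s_2)$. By Lemma 5.4, it is not bisimilar to $c_r$. So the system is not desynchronisable. ∎

## 6 The limits of desynchronisability

Assume that $io\ge2$. We can then name the components $L$ and $R$, and choose hidden labels $a,b,y$, so that $L$ sends $a$ and $b$, and $R$ sends $y$. We write $e\parallel e'$ for the protocol in which $L$ follows the expression $e$ and $R$ follows $e'$. If only one expression is shown, it is executed by the component that owns its actions, and the other component does nothing.

We use three abbreviations.

- $\mathit{zero}_x=\neg\langle?x\rangle\top$ says that the register $x$ is zero.
- For hidden $x$, $\exists x\,\varphi$ stands for $\langle\pi\rangle\varphi$, where the sender of $x$ follows $(!x)^*$ and its receiver follows $(?x)^*$. This is ordinary quantification over the value of $x$. To *clear* $x$ before evaluating $\varphi$ means to use $\exists x\,(\mathit{zero}_x\wedge\varphi)$.
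- Suppose that $x'$ is hidden and empty, and that the receiver of $x$ sends $x'$. Then $\langle(?x\,!x')^*\rangle(\mathit{zero}_x\wedge\varphi)$ *moves* the value of $x$ to $x'$ before evaluating $\varphi$.

### 6.1 A quadratic test

Put $t(n)=n(n-1)/2$. The next lemma computes $t$ weakly, in the sense of Rabin and Hack [5]. It passes tokens back and forth, as in the example of Hopcroft and Pansiot [7]. In our setting, however, the two components share no control state. We let $L$ produce $a$ and $b$ at equal rates, so that $R$ is forced to alternate between them, and each alternation costs a token.

**Lemma 6.1.** *Let $d$ be any register other than $a,b,y$. There is a formula that holds at $r$ iff $r(d)\le t(r(y))$.*

*Proof.* Let $\delta$ stand for $(\varepsilon+{?d})$ in the component that receives $d$, and for $\varepsilon$ in the other component. Define
$$B_a=(?a\,\delta\,!y)^*\,?a\,\delta,\qquad B_b=(?b\,!y)^*\,?b,\qquad\pi=(?y\,?y\,!a\,\delta\,!b)^*\parallel(B_a+B_b)^*.$$
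The formula clears $a$ and $b$, and then evaluates $\langle\pi\rangle(\mathit{zero}_a\wedge\mathit{zero}_b\wedge\mathit{zero}_d)$.

Let $N=r(y)$. Consider a run of $\pi$ that starts and ends with $a$ and $b$ empty, and in which $L$ performs $z$ rounds. Then $R$ receives $z$ copies of each of $a$ and $b$. Whichever component receives $d$, it has exactly $z$ opportunities to do so. It therefore suffices to show that the largest possible $z$ is $t(N)$.

*Upper bound.* Let $R$ execute $k$ blocks $B_a$ or $B_b$. Let $\alpha_j$ and $\beta_j$ count its receipts of $a$ and $b$ up to the end of block $j$, and put $\Delta_j=\alpha_j-\beta_j$. Then $\Delta_0=\Delta_k=0$.

At the last such receipt in block $j$, the component $R$ has sent $\alpha_j+\beta_j-j$ copies of $y$. By then $L$ has received at least $2\max(\alpha_j,\beta_j)$ copies. Thus
$$2\max(\alpha_j,\beta_j)\le N+\alpha_j+\beta_j-j,$$
that is, $|\Delta_j|\le N-j$. In particular $k\le N$, and
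$$2z=\sum_{j=1}^k|\Delta_j-\Delta_{j-1}|\le2\sum_{j=1}^k(N-j)\le N(N-1).$$

*Lower bound.* For $N\le1$, take the empty run. For $N\ge2$, use $N$ alternating blocks with $\Delta_j=(-1)^{j-1}(N-j)$. All blocks are nonempty, and in total they receive $t(N)$ copies of each of $a$ and $b$. Let $L$ perform $t(N)$ rounds, each as early as possible.

Consider a receipt of $a$ in block $j$ that brings the two counts to $\alpha$ and $\beta$. Before it, $R$ has sent $\alpha+\beta-j$ copies of $y$. Since $\alpha-\beta\le N-j$, we have $2\alpha\le N+\alpha+\beta-j$. So $L$ has completed at least $\alpha$ rounds, and the receipt is enabled. The argument for $b$ is symmetric. Hence the run can be completed. ∎

### 6.2 Arithmetic with four hidden labels

The next proof codes tuples by a pairing function in order to use a bounded number of variables, an idea that goes back to Tarski [15].

**Lemma 6.2.** *Let $io\ge3$ and $D=\emptyset$. From a sentence of first-order arithmetic one can compute a formula that holds at all valuations if the sentence is true, and at none if it is false.*

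*Proof.* Choose a fourth hidden label $d$, in either direction. We use only $a,b,y,d$. All constructions below are effective.

*Addition.* Let $\delta$ now stand for $?d$ in the component that receives $d$, and for $\varepsilon$ in the other. Let $\mathit{Sum}$ clear $y$ and then evaluate
$$\big\langle(?y\,\delta)^*\parallel((?a+{?b})\,\delta\,!y)^*\big\rangle(\mathit{zero}_a\wedge\mathit{zero}_b\wedge\mathit{zero}_y\wedge\mathit{zero}_d).$$
To empty $a$, $b$ and $y$, each component must perform exactly $r(a)+r(b)$ rounds. Such a run is possible, with $R$ going first, provided $d$ suffices. Hence $\mathit{Sum}$ holds iff $r(a)+r(b)=r(d)$.

*Binary relations.* Call $\rho\subseteq\mathbb N^2$ *definable* if, for some distinct registers $x,x'$, a formula holds exactly when $(r(x),r(x'))\in\rho$. We claim that $\rho$ is then definable on every ordered pair of distinct registers.

Join two registers by an edge if they have opposite directions. The resulting graph is a star with three leaves or a cycle of length four. After clearing the two unused registers, we can move a value along any edge to an empty register. In both graphs, such moves take two values from any placement to any other. On the star, one uses the spare leaf. On the cycle, one pushes the first value to its place, with the second ahead of it where necessary, and then moves the second along the remaining path. This proves the claim.

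Definable relations are therefore closed under Boolean operations and converse. They are closed under composition, by quantifying over a third register. The formula $\exists b\,\mathit{Sum}$ defines $\le$, so $=$ and $<$ are definable too.

*Functions.* Let $\mathcal F$ be the class of functions $\mathbb N\to\mathbb N$ with a definable graph. It contains the identity. It contains the constants $0$ and $1$, by $\mathit{zero}_x$ and $\langle?x\rangle\mathit{zero}_x$. It is closed under composition.

If $\rho$ is definable and $\max\{m\mid\rho(n,m)\}$ exists for every $n$, then this maximum belongs to $\mathcal F$. Indeed, its graph is defined by
$$\rho(x,x')\wedge\neg\exists x''\,(x'<x''\wedge\rho(x,x'')).$$
By Lemma 6.1, $t\in\mathcal F$. Consequently $\mathrm{top}(w)=\max\{n\mid t(n)\le w\}$ is in $\mathcal F$.

Let $g,g'\in\mathcal F$. The graph of $g+g'$ is defined on $(y,d)$ by
$$\exists a\,\exists b\,(g(y)=a\wedge g'(y)=b\wedge\mathit{Sum}).$$
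If $g\ge g'$, the graph of $g-g'$ is defined on $(y,a)$ by
$$\exists d\,\exists b\,(g(y)=d\wedge g'(y)=b\wedge\mathit{Sum}).$$
Finally, $gg'=t(g+g')-t(g)-t(g')$. So $\mathcal F$ is closed under products.

*Tuples.* The functions
$$\mathrm{fst}(w)=w-t(\mathrm{top}(w)),\qquad\mathrm{snd}(w)=\mathrm{top}(w)-1-\mathrm{fst}(w)$$
are nonnegative and belong to $\mathcal F$. For $w=t(u+v+1)+u$, they return $u$ and $v$. Put $\kappa_j=\mathrm{fst}\circ\mathrm{snd}^{j-1}$.

We show by induction on an arithmetical formula $\psi(x_1,\dots,x_k)$ that the set
$$X_\psi=\{w\mid\psi(\kappa_1(w),\dots,\kappa_k(w))\}$$
is definable in one register.

- If $\psi$ is a polynomial equation, its two sides give functions $g,g'\in\mathcal F$, and we use $\exists x'\,(g(x)=x'\wedge g'(x)=x')$.
- Boolean connectives are immediate.
- If $\psi=\exists x_0\,\psi'(x_0,x_1,\dots,x_k)$, then $w\in X_\psi$ iff some $w'\in X_{\psi'}$ has $\mathrm{snd}(w')=w$.

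For a sentence $\psi$, the set $X_\psi$ is $\mathbb N$ if $\psi$ is true, and empty otherwise. ∎

### 6.3 The classification

We can now state the main result.

**Theorem 6.3.** *Consider finite plants and supervisors, possibly nondeterministic and with silent steps, connected by unbounded bags. Fix $i,o\ge0$ and one of the methods M1, M2, M3.*

1. *If $io\le1$, then $\mathrm{Des}(i,o)$ is decidable.*
2. *If $io=2$, then $\mathrm{Des}(i,o)$ is $\Pi^0_1$-complete.*
3. *If $io\ge3$, then $\mathrm{Des}(i,o)$ is many-one equivalent to true arithmetic.*

*The lower bounds hold for well posed systems. Under M4, $\mathrm{Des}(i,o)$ is decidable whenever $io\le2$.*

*Proof.* Proposition 4.3 gives all the upper bounds. We first prove the lower bounds for M1. For (3), combine Lemma 6.2 with Proposition 5.6.

For (2), we use data labels as variables. At valuations that are zero on $K$, formulas can express the following statements about distinct data labels.

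- The statements $x=0$ and $x=1$ are expressed as before.
- The statement $x+x'=x''$ is expressed by $\langle((?x+{?x'})\,?x'')^*\rangle(\mathit{zero}_x\wedge\mathit{zero}_{x'}\wedge\mathit{zero}_{x''})$.
- For $x\le t(x')$, we move $x'$ to $y$ and apply Lemma 6.1 with $d=x$. The move is direct if the plant is $R$, and goes through $a$ if the plant is $L$.

With auxiliary variables, every polynomial equation over $\mathbb N$ becomes an equisolvable conjunction $\chi$ of such statements and their negations. Copies of a variable are obtained by adding zero. The equation $x=t(x')$ says that $x\le t(x')$ holds and $x+1\le t(x')$ does not. Products are eliminated by $xx'+t(x)+t(x')=t(x+x')$.

Proposition 5.6, applied to $\neg\chi$, yields a system that is desynchronisable iff the equation has no solution. Hardness follows from (F4).

All visible labels in these constructions are inputs, and M1 and M3 treat inputs in the same way. So the lower bounds hold for M3. Exchanging plant and supervisor turns M1 into M2 and exchanges $i$ and $o$, which proves them for M2. ∎

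The components in [1] are deterministic and have no $\tau$-steps. Two further hidden labels bring our examples into this class.

**Corollary 6.4.** *Under M1 with unbounded bags, consider well posed systems whose components are finite, deterministic and without $\tau$-steps. Their desynchronisability is $\Pi^0_1$-hard with five hidden labels, and is many-one equivalent to true arithmetic with six.*

*Proof.* Take the systems constructed above for $(i,o)=(2,1)$ and $(i,o)=(3,1)$, respectively. Add hidden inputs $e_1,e_2$ and visible outputs $e_3,e_4$.

Replace each supervisor state by a cycle of $!e_1$-steps, with one state for each original outgoing transition, and at least one state. Give each state of the cycle its own original transition, directed to a fixed state of the target cycle. Write $!e_2$ in place of $\tau$. Treat the working part of the plant in the same way, using $!e_3$ and $!e_4$. Finally, add loops $?e_1$ and $?e_2$ at $p_0$ and $\mathit{sink}$.

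Both components are now deterministic and have no $\tau$-steps. In the synchronous system the plant visits only $p_0$ and $\mathit{sink}$, so the pair remains well posed. All steps on the new labels are silent, because M1 hides the plant's sends and the supervisor never receives $e_3$ or $e_4$.

Consider the map that forgets positions on the cycles and the counters of the new labels. Every new step maps to an old step or to no step. Every old step is matched by going round a cycle and then taking the corresponding transition. So this map is a branching bisimulation, both between the reachable synchronous systems and between the asynchronous systems. Desynchronisability is therefore unchanged. ∎

An asynchronous closed loop system is the behaviour of a labelled Petri net, with one place for each component state and each label. Also, the proof of Proposition 4.3(3) applies to every labelled Petri net. This gives the by-product announced in the introduction.

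**Corollary 6.5.** *Branching bisimilarity between a labelled Petri net and a finite transition system, both with silent steps allowed, is many-one equivalent to true arithmetic.* ∎

## 7 Conclusions and future work

We have classified desynchronisability over unbounded bags, under the methods M1, M2 and M3, by the number of hidden labels in each direction. The main consequences for the programme of [1] are the following.

- With $io\le1$, sufficient conditions can be replaced by a decision procedure, even without determinism.
- With $io\ge2$, no weakening of the reordering and diamond properties gives a decidable exact condition for well posed systems. Nor is there a sound and complete proof system with checkable finite proofs.
- The construction methods differ in what can be decided. With $io=2$, observing receipts keeps the problem decidable, whereas observing sends, or observing one component, does not.

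Some cases remain open. We have not proved a lower bound for M4 with $io\ge3$. For deterministic components without $\tau$-steps, Corollary 6.4 uses two more hidden labels than Theorem 6.3, and we do not know whether they are needed. Finally, Lemma 5.4 relies on the fact that branching bisimulation allows no silent steps after a matching visible step. A classification for weak bisimilarity would therefore need a different construction.
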